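# The Optimal Distortion of Bi-Lipschitz Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The strongest Message Passing Neural Networks (MPNNs) separate the same graphs as the Weisfeiler-Leman (WL) test, and FSW-GNN does so in a bi-Lipschitz way with respect to the Tree Mover's Distance (TMD). That guarantee comes with no estimate of the distortion. This paper determines the best distortion that any architecture can achieve. On graphs with $N$ vertices and features of fixed dimension it is $N^{3/2\pm o(1)}$, whenever the depth and the number of bits per feature lie between $\log^2N$ and $N^{o(1)}$. More generally, for maximum degree $\Delta$ and feature dimension $d$ we prove nearly matching bounds of order $N\sqrt{\Delta+d}$. The lower bound holds at all larger depths and for continuous features. On graphs of bounded degree we obtain a near-linear lower bound that also covers the Doubly Stochastic metric, $\ell_1$ outputs, and short randomized representations with arbitrary decoders. Finally, the distortion of every MPNN must grow exponentially with its depth, provided the graphs are large enough.

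## 1 Introduction

An MPNN cannot separate graphs that the WL test fails to separate, and suitable MPNNs separate all other pairs [1, 2]. Separation alone says little about how far apart the outputs are. Standard MPNNs are not lower-Lipschitz [3], and bi-Lipschitz guarantees have been singled out as a goal for the theory of graph learning [4].

Sverdlov, Davidson, Dym and Amir [5] gave the first such guarantee. Their FSW-GNN is bi-Lipschitz with respect to TMD [6] and to the Doubly Stochastic (DS) metric [7]. Its node features are bi-Lipschitz with respect to the Tree Distance (TD). The proof is qualitative. They leave open how large the distortion is and whether it grows with depth, the question on which their discussion of oversmoothing and oversquashing turns.

This paper answers these questions for the best possible network. The optimal distortion for TMD and TD has exponent $3/2$ in the number of vertices. On sparse graphs the exponent is $1$, and this holds for the DS metric as well. Growth with depth is a property of the metric, so no choice of aggregation, width or readout removes it.

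The lower bounds encode concatenated quantum error-correcting codes in graphs. The upper bound replaces the nested transport problems that define TMD by a sum of ordinary ones, in such a way that the losses of different layers add rather than multiply.

### 1.1 Related Works

**Bi-Lipschitzness.** The closest earlier results are [3, 5], which prove bi-Lipschitzness in expectation and in the worst case, respectively. The latter has since been used as an assumption in neural graph matching [8]. For a single sorting-based aggregation of $n$ vectors, Dym et al. [9] bound the distortion between orders $\sqrt n$ and $n^2$. Sharp Euclidean distortion is known for the edit distance of cluster graphs [10]. We know of no earlier determination of the optimal distortion of a WL metric.

**Metric embeddings.** Consider a class of objects described by $n$ bits. Bourgain's theorem [11, 12] embeds any metric on it with distortion $O(n)$. Finding a Hamming cube in it proves a lower bound of at most $\sqrt n$ [13]. For graphs these generic tools leave a gap between roughly $N$ and $N^2$, and the answer is at neither end.

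Our upper bound uses Bourgain's theorem only on $N+1$ points at a time. It also uses the shifted grids of [14, 15] and a kernel in the style of the exponential mechanism [16]. Describing a graph by all of its vertex labelings is reminiscent of the profiles in [17].

**Lower bounds from codes.** Khot and Naor [18] obtained lower bounds for transportation cost by quotienting the cube by a code. Andoni and Krauthgamer [19] used Fourier analysis for sketching lower bounds. Appendix A.3 follows these two methods. Tree-structured constructions have recently given sharp lower bounds for string edit distance [20]. Our graphs combine CSS codes [21], their concatenation [22], and gadgets of Cai-Fürer-Immerman type [23]. The new step is to make a metric as weak as TMD detect the distance of the code.

**Capacity of MPNNs.** Bottlenecks for particular tasks are studied in [24, 25]. In contrast, the WL test itself can be simulated with messages of logarithmic length [26]. We show that approximating WL distances requires far more.

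## 2 Problem Setting

**Vertex-featured graphs.** Let $\mathcal G_{N,\Delta}(\Omega)$ be the class of simple undirected graphs with at most $N\ge2$ vertices, maximum degree at most $\Delta\le N$, and features $\mathbf x_v\in\Omega\subseteq\mathbb R^d\setminus\{0\}$. Features of finite precision are modeled by $\Omega=[B]^d$, where $[B]=\{1,\dots,B\}$. The symbol $\log$ denotes the base-2 logarithm.

**Tree Mover's Distance.** For two multisets of equal size in a metric space, $W$ denotes the least total cost of a bijection between them.

The computation tree $\mathbf T_v^{(0)}$ is a single node with feature $\mathbf x_v$. The tree $\mathbf T_v^{(t)}$ has root feature $\mathbf x_v$ and children $\mathbf T_u^{(t-1)}$, one for each neighbor $u$ of $v$. We pad the children to exactly $N$ with *blank* trees, all of whose features are zero. For trees of equal height,
$$\mathrm{TD}(\tau,\tau')=\|\mathbf x_\tau-\mathbf x_{\tau'}\|_1+W(\mathrm{ch}\,\tau,\mathrm{ch}\,\tau'),$$
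where $\mathrm{ch}\,\tau$ is the multiset of children, and the last term is absent at height $0$.

The node-level distance $\mathrm{TD}_T$ compares two pairs $(G,v)$ through their trees $\mathbf T_v^{(T)}$. The graph-level distance $\mathrm{TMD}_T$ is $W$ between the multisets $\{\mathbf T_v^{(T)}\}_{v\in V}$, padded to size $N$. These are the definitions used in [5], with $T$ counting message-passing iterations.

The non-blank nodes of these trees are the walks of length at most $T$. Each distance is thus the least total feature discrepancy of a parent-preserving matching of walks and blanks.

**The DS metric.** We need it only for graphs of equal order, with adjacency matrices $A,A'$. Up to a factor depending only on that order, it equals
$$\rho_{\rm DS}(G,G')=\min_{S\text{ doubly stochastic}}\ \|AS-SA'\|_1+\sum_{u,v}S_{uv}\|\mathbf x_u-\mathbf x'_v\|_1 .$$

**Distortion.** A map $f$ into a normed space has distortion at most $C/c$ with respect to $\rho$ if
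$$c\,\rho(G,G')\le\|f(G)-f(G')\|\le C\,\rho(G,G')\quad\text{for all }G,G'.$$
A *Euclidean embedding* is a map into a Hilbert space. Our lower bounds allow arbitrary maps and any output dimension.

## 3 Main Contributions

**The optimal distortion.** Our main result gives the dependence on the order, the degree and the feature dimension simultaneously.

**Theorem 3.1.** (Proof in Appendices A.1–A.5) *Let $\rho$ be $\mathrm{TMD}_T$ or $\mathrm{TD}_T$ on $\mathcal G_{N,\Delta}(\Omega)$.*

*(a) If $\Omega=[B]^d$ and $h=\lceil\log(2dBN^{T+1})\rceil$, then $\rho$ has a Euclidean embedding with distortion*
$$O\big(N\sqrt{\Delta+d}\cdot h^8\big).$$

*(b) For every $\varepsilon\in(0,1)$ there are $N_0,\Delta_0$ with the following property. Let $N\ge N_0$, $\Delta\ge\Delta_0$ and $T\ge\log^2N$. Let $\Omega$ have nonempty interior, or let $\Omega=[B]^d$ with $\log B\ge\log^2N$. Then every Euclidean embedding of $\rho$ has distortion at least*
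$$N^{1-\varepsilon}\sqrt{\Delta+d}.$$

*In particular, for fixed $d$, unrestricted degree, and $\log^2N\le T,\log B\le N^{o(1)}$, the optimal distortion is $N^{3/2\pm o(1)}$.*

Part (b) includes the setting of [5], where $T=N$ and the features are continuous. There, FSW-GNN and every other network have distortion at least $N^{3/2-o(1)}$.

Part (a) is attained by an MPNN. When all aggregations and updates are injective, as for generic FSW-GNN parameters [5], the output determines the computation trees. The class is finite, so a final ReLU MLP can interpolate our embedding. We claim no useful bound on the size of this MLP.

**Sparse graphs, $\ell_1$ outputs and the DS metric.** These metrics are built from sums of $\ell_1$ norms, so one might hope to avoid the problem by measuring the output in $\ell_1$. The distortion remains nearly linear.

**Theorem 3.2.** (Proof in Appendix A.3) *Under the assumptions of Theorem 3.1(b), every embedding of $\mathrm{TMD}_T$ or $\mathrm{TD}_T$ into $\ell_1$ has distortion at least $N^{1-\varepsilon}$. If $\Omega$ has nonempty interior, then $\rho_{\rm DS}$ requires distortion at least $N^{1-\varepsilon}$ in $\ell_1$ and at least $N^{1-\varepsilon}\sqrt d$ in Euclidean space.*

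For fixed $d$, the graphs in this proof have bounded degree and use $O(N)$ feature values. There are $2^{O(N\log N)}$ such graphs, so Bourgain's theorem embeds them with distortion $O(N\log N)$. The exponent $1$ is therefore optimal for such classes, for all three metrics and at every depth $T\ge\log^2N$.

**Idea of the lower bound.** We build graphs $G(\xi)$ indexed by bit vectors. Adding a stabilizer of a quantum code to $\xi$ gives an isomorphic graph, while adding a logical operator gives a distant one. Every invariant character that detects the logical operator involves $N^{1-\varepsilon}$ bits. An embedding that separates the distant pairs must therefore be very sensitive to single bits.

Concatenation arranges the checks of the code in a tree, where TMD can enforce them. A clique attached above the tree ensures that enough of the walks reaching the data pass through every layer of checks.

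**Idea of the upper bound.** Embedding one layer after another multiplies the distortions. We instead give each subtree a short label, and record its feature, its label, and the labels of its children. If the labels are accurate on just one of two graphs, then the transport cost between the records controls TMD up to a single logarithmic factor.

Accurate labels depend on the graph. However, a labeling takes only about $N$ bits to describe, even when the graph takes $N^2$. We use all labelings at once and blur the records with Laplace noise. The distortion is the geometric mean of two quantities: the description length $N$ of a labeling, and the number $N(\Delta+d)$ of nonzero entries in the records.

## 4 Oversmoothing, Oversquashing, and the Cost of Depth

In [5], oversmoothing and oversquashing are viewed as distortion that grows with depth. For Euclidean outputs, some such growth is already forced by the mismatch between $\ell_1$ and $\ell_2$ [13]. The next theorem shows that exponential growth remains when this mismatch is removed. It also covers Euclidean outputs, since finite Euclidean sets embed isometrically in $\ell_1$.

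**Theorem 4.1.** (Proof in Appendix A.3) *There are absolute constants $c>0$ and $\Delta_1$ such that the following holds. Let $\Delta\ge\Delta_1$, $T\ge3$, $N\ge\Delta^T$, and let $\Omega$ have nonempty interior. On $\mathcal G_{N,\Delta}(\Omega)$, every embedding into $\ell_1$ has distortion at least $c(c\log\Delta)^{T-2}$ for $\mathrm{TD}_T$, and at least $c2^{cT}$ for $\mathrm{TMD}_T$.*

One could also compare two representations by a learned function instead of a norm. An *$(s,\alpha)$-sketch*, for $s,\alpha\ge1$, is a random encoder into $\{0,1\}^s$ together with a decoder that shares its randomness. For each pair of inputs, the decoder receives the two encodings and must return a number in $[\rho,\alpha\rho]$ with probability at least $2/3$. For a network, $s$ is the output width times the precision.

**Theorem 4.2.** (Proof in Appendix A.3) *Each $\ell_1$ lower bound in Theorems 3.2 and 4.1 is also a lower bound on $s\alpha$, for every $(s,\alpha)$-sketch of the same metric.*

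Thus, on bounded-degree graphs, logarithmically many bits suffice to decide whether TMD is zero, whereas approximating it within a constant factor takes $N^{1-\varepsilon}$ bits. These are worst-case statements. They are compatible with the empirical advantage of FSW-GNN over standard MPNNs reported in [5].

## 5 Conclusion

The best distortion available to a graph neural network has exponent $3/2$ on general graphs and exponent $1$ on sparse graphs, and exponential dependence on depth is unavoidable.

On dense graphs our bounds match only for subpolynomial depth and precision. The exact exponent remains open there for $T=N$, for real-valued features, and for the DS metric. It is also open whether a network of polynomial size attains the optimum.

## A Proofs

Appendices A.1–A.3 prove the lower bounds. Appendices A.4–A.5 prove the upper bound and use their own auxiliary notation.

### A.1 Concatenated codes

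We write $|z|$ for Hamming weight. The two lemmas here are standard facts about CSS codes, proved in the form we need.

**Lemma A.1.** *For every sufficiently large $m=2k+1$ there are a subspace $\mathcal C\subset\mathbb F_2^m$ of dimension $k+1$ and a nonzero linear map $\lambda:\mathcal C\to\mathbb F_2$, with kernel $\mathcal C^\circ$, such that:*

1. *If $\lambda(z)=1$, then $|z|\ge m/10$.*
2. *If $\langle\chi,z\rangle=\lambda(z)$ for all $z\in\mathcal C$, then $|\chi|\ge m/10$.*
3. *No coordinate vanishes identically on $\mathcal C^\circ$.*

*Proof.* Take a uniformly random basis $b_1,\dots,b_m$ with dual basis $b_i^*$. Put $\mathcal C=\mathrm{span}(b_1,\dots,b_{k+1})$ and $\lambda=\langle b^*_{k+1},\cdot\rangle$. The vectors in (1) and (2) form the sets
$$b_{k+1}+\mathrm{span}(b_1,\dots,b_k),\qquad b_{k+1}^*+\mathrm{span}(b^*_{k+2},\dots,b^*_m).$$
Each of these $2^{k+1}$ vectors is uniform among the nonzero vectors. At most $2^{0.47m}$ vectors have weight below $m/10$. Hence (1) or (2) fails with probability at most $2^{k+1+0.47m}/(2^m-1)$. Property (3) fails with probability at most $m2^{-k}$. Both bounds tend to zero. ∎

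Set $\mathcal C_0=\mathbb F_2$ and $\lambda_0=\mathrm{id}$. Let $\mathcal C_L$ consist of the tuples $\gamma=(\gamma^1,\dots,\gamma^m)\in\mathcal C_{L-1}^m$ for which $z=(\lambda_{L-1}(\gamma^i))_i$ lies in $\mathcal C$, and put $\lambda_L(\gamma)=\lambda(z)$. Each $\lambda_L$ is onto. Let $\mathcal K=\ker\lambda_L$, and fix $\ell\in\mathcal C_L$ with $\lambda_L(\ell)=1$.

The coordinates of $\gamma\in\mathcal C_L$ are $\gamma_w$, $w\in[m]^L$. For a shorter word $w$, let $\gamma_w\in\mathcal C$ be the vector $z$ associated with the block of coordinates with prefix $w$. With the convention $\lambda(b)=b$ on $\mathbb F_2$,
$$\lambda(\gamma_{wi})=(\gamma_w)_i,\qquad\lambda(\gamma_\emptyset)=\lambda_L(\gamma).\tag{1}$$

**Lemma A.2.** *If $\langle\chi,\cdot\rangle=\lambda_L$ on $\mathcal C_L$, then $|\chi|\ge\zeta:=(m/10)^L$.*

*Proof.* The case $L=0$ is clear. Otherwise split $\chi$ into $m$ blocks $\chi^i$. Testing on codewords supported in block $i$ shows that $\chi^i$ annihilates $\ker\lambda_{L-1}$. So it acts on $\mathcal C_{L-1}$ as $a_i\lambda_{L-1}$ for some $a_i\in\mathbb F_2$. Then $\langle a,\cdot\rangle=\lambda$ on $\mathcal C$, and $|a|\ge m/10$. Apply induction to each block with $a_i=1$. ∎

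### A.2 The hard graphs

Fix $L,q\ge1$ and put $n=qm^L$. Index the coordinates of $\xi\in\mathbb F_2^n$ by $[m]^L\times[q]$. For $\gamma\in\mathcal C_L$, define $\tilde\gamma_{w,i}=\gamma_w$. Given graphs $G(\xi)$, write $\rho(\xi,\xi')$ for their distance. Call the family *hard* if there is $U>0$ such that, for all $\xi$:

- **(H1)** $\rho(\xi,\xi+\tilde\gamma)=0$ for all $\gamma\in\mathcal K$;
- **(H2)** $\rho(\xi,\xi+\tilde\ell)\ge10^{-L}U$;
- **(H3)** $\rho(\xi,\xi+e)\le64\cdot2^LU/n$ for every unit vector $e$.

**The core.** Every vertex will have a *type*, a *level* and a *bit vector* in $\{0,1\}^d$. The bit vector is zero unless stated otherwise.

For each word $w$ over $[m]$ of length at most $L$, create vertices $(w,z)$, $z\in F_w$. They have type $w$, and their level is the length of $w$. Here $F_\emptyset=\mathcal C^\circ$, $F_w=\mathbb F_2$ at level $L$, and $F_w=\mathcal C$ otherwise. Join $(w,z)$ to $(wi,y)$ when $\lambda(y)=z_i$. Vertices at level $L$ are called *leaves*.

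**The data.** We store $\xi$ in one of two ways.

- *Feature version.* Let $q=d$. Give the leaf $(w,b)$ the bit vector $(b+\xi_{w,i})_{i\in[d]}$. Put $D=2^m$ and $L'=L+1$.
- *Edge version.* Let $q=m^j$ with $0\le j\le L$. Group the words of length $L$ by their first $L-j$ letters. Give each group $q$ *anchor* types at level $L+1$. Each anchor type has two vertices, numbered $0$ and $1$, with bit vectors $\mathbf 0$ and $\mathbf 1$. Join $(w,b)$ to vertex $b+\xi_{w,i}$ of the $i$-th anchor type of its group. Put $D=2^m+q$ and $L'=L+2$.

All degrees so far are at most $D$.

**The clique and the features.** Let $r=4D$. Add a clique of $r+1$ vertices, all of one type, at level $-1$. Join it completely to level $0$. The resulting graph has maximum degree at most $5D$ and, for large $m$, order
$$|V|\le2^{k+2}m^L+2m^L+r+1\le2^{m+1}m^L.$$

A *descent* is a walk that increases the level at each step and ends at the last level. A descent from the clique has $L'$ steps. Let $P$ be the number of descents from one clique vertex.

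Number the types $1,2,\dots$. A vertex of type number $j$ has feature $(P+1)j\mathbf 1$ plus its bit vector. Features of different types are then at distance at least $Pd$ from each other, and every feature is at distance at least $Pd$ from zero. This defines $G(\xi)$. For $\mathrm{TD}_T$, the root is a fixed clique vertex.

By Lemma A.1(3), the number of neighbors of a given type depends only on the type of the vertex, and not on $\xi$. These numbers are invariant under automorphisms of the $m$-ary tree of words and under permutations of the anchor types within a group.

**Proposition A.3.** *Both versions are hard for $\mathrm{TD}_T$ if $T\ge L+2$, and for $\mathrm{TMD}_T$ if $2^T\ge|V|r^{L+2}$.*

*Proof.* Walks start at the root for TD, and at any vertex for TMD. Let $a_t$ be the number of walks of length $t$ that end in the clique. It does not depend on $\xi$, and $a_0\ge1$, $a_{t+1}\ge ra_t$. Put $a=a_{T-L'}$ and $U=dPa$.

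*(H1).* For $\gamma\in\mathcal K$, map $(w,z)$ to $(w,z+\gamma_w)$ and fix all other vertices. By (1), this is an isomorphism from $G(\xi)$ to $G(\xi+\tilde\gamma)$.

*(H2).* Fix a parent-preserving matching for $G(\xi)$ and $G(\xi+\tilde\ell)$. Call a pair of vertices $(w,z),(w,z')$ *bad* if $\lambda(z+z'+\ell_w)=1$. Call a walk in $G(\xi)$ *bad* if its partner is blank, ends in a different type, or ends in a vertex that forms a bad pair with its own endpoint.

Let $P_j\le P$ be the number of descents from a vertex at level $j$, where $0\le j\le L$. Consider a bad walk ending at level $j$ whose subtree is deep enough to reach the last level. We claim that this subtree costs at least $10^{-(L-j)}dP_j$.

If the partner is blank or has a different type, the root of the subtree alone costs $Pd$. Otherwise we use downward induction on $j$.

- At level $L$, a bad pair $(w,b),(w,b')$ satisfies $b+\xi_{w,i}\ne b'+\xi_{w,i}+\ell_w$ for all $i$. In the feature version the pair costs $d$. In the edge version each of the $q$ anchor children costs at least $d$.
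- At level $j<L$, the vector $z+z'+\ell_w$ has at least $m/10$ nonzero coordinates $i$. For each of them, (1) shows that all children of type $wi$ are bad. These children carry at least a tenth of the $P_j$ descents.

This proves the claim. Every pair at level $0$ is bad, because $z,z'\in\mathcal C^\circ$ and $\lambda(\ell_\emptyset)=1$. So each of the $a$ walks of length $T-L'$ ending in the clique has a subtree of cost at least $10^{-L}dP$. These subtrees are disjoint, which gives (H2).

*(H3).* Give a weight to each walk of length at most $T$ that ends at the last level. In the feature version the weight is $1$. In the edge version it is the number of steps between leaves and anchors since the last visit to the clique, or since the start if there was no such visit. Let $Z$ be the total weight. We first show that
$$\rho(\xi,\xi+e)\le dZ/n.\tag{2}$$

In the feature version, use the identity matching. It costs $1$ for each walk ending in the affected leaf type. By symmetry there are $Z/m^L=dZ/n$ such walks.

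In the edge version, match the starting vertices identically and extend the matching step by step, preserving types. Whenever the two current vertices have the same set of neighbors of some type, match that set identically. Otherwise use any bijection. Matched walks then have the same endpoint whenever they are in the clique. Starting from a common endpoint, they can separate only by a step between the leaf type and the anchor type indexed by $e$.

A walk therefore has nonzero cost only if it ends at an anchor and has made such a step since its last clique visit, or since its start. Its cost is then at most $d$. By symmetry, the number of these walks is the same for all $n$ choices of $e$. The sum of these numbers is at most $Z$, which proves (2).

It remains to bound $Z$. Suppose a walk takes $L'+i$ steps after its last clique visit. There are at most $2^{L'+i}$ patterns of up and down steps. For each pattern, the first steps into the $L'$ levels offer $P$ choices in total, and each other step offers at most $D$. The weight is at most $i+1$. The number of possible prefixes is at most $\sum_{t\le T-L'-i}a_t\le2ar^{-i}$. So these walks contribute at most
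$$\sum_{i\ge0}(i+1)\,2^{L'+i}PD^i\cdot2ar^{-i}=2^{L'+3}Pa\le2^{L+5}Pa.$$

Walks that avoid the clique occur only for TMD. They contribute at most
$$2T|V|D^T\le 2^T|V|D^T\le r^{T-L-2}\le a.$$
Thus $Z\le2^{L+6}Pa$, and (2) gives (H3). ∎

If $\Omega$ has an interior point $p$, replace each feature $\mathbf x$ by $p+\eta\mathbf x$ for a small $\eta>0$. Differences of features are multiplied by $\eta$, and distances to zero remain at least $\eta Pd$. The proof then applies with $\eta U$ in place of $U$.

**Proposition A.4.** *Let $\Omega$ have nonempty interior. In the feature version, assign distinct interior points of $\Omega$ to the types. Let each feature be the point of its type plus $\eta$ times the bit vector. For small $\eta>0$, this family is hard for $\rho_{\rm DS}$.*

*Proof.* Put $U=n\eta$. Property (H1) holds as before, and $S=I$ gives $\rho_{\rm DS}(\xi,\xi+e)\le2\eta$, which implies (H3).

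Suppose that (H2) fails for some $\xi$ along a sequence $\eta\to0$. Let $S$ be a limit point of the optimal matrices. Then $AS=SA$, and $S$ vanishes between different types. Each bad pair of leaves costs $d\eta$, so $S$ gives such pairs total mass at most $\zeta$.

Let $S_w$ be the block of $S$ on $F_w$, and let $|F_w|\beta_w$ be its mass on bad pairs. Then $\beta_\emptyset=1$. The entry of $AS=SA$ in row $(w,z)$ and column $(wi,y')$ reads
$$\sum_{y:\,\lambda(y)=z_i}S_{wi}(y,y')=\sum_{z':\,z'_i=\lambda(y')}S_w(z,z').$$
Sum over all $z,y'$ with $z_i+\lambda(y')+(\ell_w)_i=1$, and divide by $|F_w||F_{wi}|/2$. This gives
$$\beta_{wi}=\frac1{|F_w|}\sum_{z,z':\,(z+z'+\ell_w)_i=1}S_w(z,z').$$
By Lemma A.1(1), $\sum_i\beta_{wi}\ge(m/10)\beta_w$. So the bad leaf pairs have mass at least $2\zeta$, a contradiction. ∎

### A.3 Lower bounds for embeddings and sketches

**Lemma A.5.** *Let $\Theta=(m/200)^L$. On a hard family, every Euclidean embedding has distortion at least $\sqrt q\,\Theta/64$, every embedding into $\ell_1$ has distortion at least $\Theta/64$, and every $(s,\alpha)$-sketch has $s\alpha\ge10^{-4}\Theta$.*

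*Proof.* Let $\mathcal X$ be the set of $\chi\in\mathbb F_2^n$ that are orthogonal to all $\tilde\gamma$, $\gamma\in\mathcal K$, and satisfy $\langle\chi,\tilde\ell\rangle=1$. For $\chi\in\mathcal X$, the vector $(\sum_i\chi_{w,i})_w$ represents $\lambda_L$. So $|\chi|\ge\zeta$ by Lemma A.2.

*Embeddings.* Let $f$ be Hilbert-valued and invariant under all $\tilde\gamma$, $\gamma\in\mathcal K$. Its Fourier coefficients vanish off their orthogonal complement. By Parseval's identity,
$$\mathbb E\|f(\xi+\tilde\ell)-f(\xi)\|^2=4\sum_{\chi\in\mathcal X}\|\hat f(\chi)\|^2\le\frac4\zeta\sum_\chi|\chi|\,\|\hat f(\chi)\|^2=\frac1\zeta\sum_e\mathbb E\|f(\xi+e)-f(\xi)\|^2.\tag{3}$$
An embedding of finite distortion is invariant by (H1). Substituting (H2) and (H3) into (3) gives
$$\frac Cc\ge\frac{\sqrt{n\zeta}}{64\cdot20^L}\ge\frac{\sqrt q\,\zeta}{64\cdot20^L}=\frac{\sqrt q\,\Theta}{64}.$$
The square root of the $\ell_1$ metric embeds isometrically in Hilbert space. So (3) also holds with $\ell_1$ norms in place of squared norms, which gives $C/c\ge\Theta/64$.

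*Sketches.* Suppose $s\alpha<10^{-4}\Theta$. Set $p=3s/\zeta<1/2$ and $R=1280\cdot2^LpU$. Then $(\alpha+1)R<10^{-L}U$.

Draw $\xi$ and $\gamma\in\mathcal K$ uniformly. Let $\xi'$ be $\xi+\tilde\gamma$ with each bit flipped independently with probability $p$. By (H1), (H3) and Markov's inequality, $\rho(\xi,\xi')\le R$ with probability at least $0.95$. In that event (H2) gives $\rho(\xi,\xi'+\tilde\ell)>\alpha R$.

Accept a pair when the decoder returns at most $\alpha R$. The acceptance probabilities of $(\xi,\xi')$ and $(\xi,\xi'+\tilde\ell)$ differ by at least $2\cdot0.95\cdot\frac23-1>\frac14$.

Now fix the randomness of the sketch. The accepted set is a disjoint union of at most $4^s$ product sets. For a product set with indicator $f(\xi)g(\xi')$, the two probabilities differ by
$$\Big|2\sum_{\chi\in\mathcal X}(1-2p)^{|\chi|}\hat f(\chi)\hat g(\chi)\Big|\le2e^{-2p\zeta}=2e^{-6s}.$$
Since $4^s\cdot2e^{-6s}<1/4$, this is a contradiction. ∎

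**Proof of Theorems 3.1(b) and 3.2.** Fix a large odd $m$ with $m^{\varepsilon/2}\ge200$, and put $\Delta_0=10\cdot2^m$. Let $L$ be maximal with $2^{m+1}m^L\le N$. Then $m^L\ge c_\varepsilon N$ and $\Theta\ge c_\varepsilon N^{1-\varepsilon/2}$, where $c_\varepsilon$ denotes positive constants depending only on $\varepsilon$.

In the edge version, let $q$ be the largest power of $m$ not exceeding $\min(m^L,\Delta/10)$. Then $q\ge c_\varepsilon\Delta$. In the feature version $q=d$. Both versions have degree at most $5D\le\Delta$.

For large $N$ we have $|V|r^{L+2}\le N^{L+3}\le2^T$. All feature entries are at most $(P+1)N+1\le3N^{L+3}\le2^{\log^2N}$. So Proposition A.3 applies, and Proposition A.4 applies when $\Omega$ has interior. Lemma A.5 now gives all the stated bounds. For Theorem 3.1(b), take the better of the two versions. ∎

**Proof of Theorem 4.1.** Use the feature version and Lemma A.5. For TD, take $L=T-2$ and the largest odd $m$ with $5\cdot2^m\le\Delta$.

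For TMD, fix a large odd constant $m\ge400$, so that $\Theta\ge2^L$. The condition $2^T\ge|V|r^{L+2}$ holds for $L=\lfloor c'T\rfloor$, with a small absolute constant $c'>0$, once $T$ is large. Bounded $T$ is covered by decreasing $c$. In both cases $|V|\le\Delta^T$. ∎

**Proof of Theorem 4.2.** Use the same families and the last assertion of Lemma A.5, adjusting $N_0$ and $c$. ∎

### A.4 From trees to records

A *forest* $F$ is the multiset of height-$T$ computation trees of some set of vertices of one graph in $\mathcal G_{N,\Delta}([B]^d)$, padded to size $N$. Put $\rho(F,F')=W(F,F')$. This finite metric space contains both $\mathrm{TD}_T$ and $\mathrm{TMD}_T$, so it suffices to embed it. All distances between trees, and between forests, are integers in $[0,2^h]$.

Let $\mu_t^F$ be the multiset of the $N^{T-t+1}\le2^h$ subtrees of height $t$ in $F$. It has at most $N+1$ distinct elements. Matching children optimally within matched parents gives
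$$W(\mu_t^F,\mu_t^{F'})\le\rho(F,F')\quad\text{for all }t.\tag{4}$$

**Labelings.** We use Bourgain's theorem in the following form [11, 12]. There are $k=O(\log^2N)$ and $1\le\kappa=O(\log N)$ such that every metric space with at most $N+1$ points has nonempty subsets $A_1,\dots,A_k$ satisfying
$$\mathrm{dist}(u,v)\le\kappa\max_j|\mathrm{dist}(u,A_j)-\mathrm{dist}(v,A_j)|\quad\text{for all }u,v.$$

Let $Q=\{0,\dots,2^h\}^k$ with the $\ell_\infty$ metric. A *labeling* $\phi$ assigns a point of $Q$ to every subtree of every forest, and is $1$-Lipschitz on the trees of each height. It is *faithful to $F$* if
$$\mathrm{TD}(\tau,\tau')\le\kappa\|\phi(\tau)-\phi(\tau')\|_\infty\quad\text{whenever }\tau,\tau'\in\mu_t^F,\ 0\le t\le T.$$
Every forest $H$ has a faithful labeling $\phi^H$. Indeed, apply Bourgain's theorem to each $\mu_t^H$. The distances to the sets $A_j$ are defined, integer-valued and $1$-Lipschitz on all trees of height $t$.

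**Lemma A.6.** *There is a map $\psi$ from $Q$ into a finite-dimensional $\ell_1$ space that is $2k(h+1)$-Lipschitz, whose values have at most $(k+1)(h+1)$ nonzero entries, and that satisfies*
$$W(X,X')\le\Big\|\sum_{a\in X}\psi(a)-\sum_{a\in X'}\psi(a)\Big\|_1$$
*for all multisets $X,X'$ in $Q$ of equal size.*

*Proof.* For $0\le j\le h$, let $P_ja$ be the law of $2^j\lfloor(a+\theta\mathbf 1)/2^j\rfloor\in Q$, where $\theta$ is uniform in $\{0,\dots,2^j-1\}$. Put $\psi(a)=(2^jP_ja)_{j=0}^h$.

As $\theta$ increases, each coordinate jumps at most once. So $P_ja$ has at most $k+1$ atoms. The points $a,a'$ are rounded differently for at most $\|a-a'\|_1$ values of $\theta$, which gives the Lipschitz bound.

Extend $P_j$ linearly to signed measures. The identity
$$\Big\lfloor\frac{\lfloor(a+\theta)/2^j\rfloor+\theta'}2\Big\rfloor=\Big\lfloor\frac{a+\theta+2^j\theta'}{2^{j+1}}\Big\rfloor,\qquad\theta'\in\{0,1\},$$
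applied in each coordinate, gives $P_{j+1}P_j=P_{j+1}$. Moreover, $P_{j+1}$ moves each point of $2^j\mathbb Z^k$ by at most $2^j$.

Let $\omega_j=P_j(X-X')$, viewing multisets as counting measures. For every $1$-Lipschitz $f$ with $f(0)=0$,
$$\int f\,d\omega_0=\sum_{j<h}\int f\,d(\omega_j-\omega_{j+1})+\int f\,d\omega_h\le\sum_{j=0}^h2^j\|\omega_j\|_1.$$
Since $\omega_0=X-X'$, Kantorovich duality completes the proof. ∎

**Records.** The *record* of a tree $\tau$ under a labeling $\phi$ is
$$\mathrm{rec}_\phi(\tau)=\Big(\mathbf x_\tau,\ \phi(\tau),\ \sum_{\sigma\in\mathrm{ch}\,\tau}\psi(\phi(\sigma))\Big)\in(\mathbb R^J,\|\cdot\|_1).$$
A tree has at most $\Delta+1$ distinct children. So a record has at most $s=d+k+(\Delta+1)(k+1)(h+1)$ nonzero entries.

Let $\nu(F,\phi)=(\nu_t)_{t=0}^T$, where $\nu_t$ is the multiset of records of $\mu_t^F$. For such tuples put $\delta(\nu,\nu')=\sum_tW(\nu_t,\nu'_t)$.

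**Lemma A.7.** *Let $\Lambda=3k(h+1)(T+1)$.*

1. *For every labeling $\phi$, we have $\delta(\nu(F,\phi),\nu(F',\phi))\le\Lambda\rho(F,F')$.*
2. *If $\phi$ is faithful to $F$ and $\phi'$ is any labeling, then $\rho(F,F')\le2\kappa\,\delta(\nu(F,\phi),\nu(F',\phi'))$.*
3. *For fixed $F$, the tuple $\nu(F,\phi)$ takes at most $M_1=(2^h+1)^{k(N+1)(T+1)}$ values.*

*Proof.* By Lemma A.6, $\mathrm{rec}_\phi$ is $3k(h+1)$-Lipschitz. Together with (4), this gives the first claim. The third holds because $\nu(F,\phi)$ depends only on the labels of the subtrees of $F$.

For the second, enumerate $\mu_t^F=\{\tau_{t,i}\}_i$ and $\mu_t^{F'}=\{\tau'_{t,i}\}_i$ so that equal indices give an optimal matching of the records. Let $\varepsilon_t$ be its cost, and put $e_t=\sum_i\mathrm{TD}(\tau_{t,i},\tau'_{t,i})$. Clearly $e_0\le\varepsilon_0$.

Let $t\ge1$. Within each pair $\tau_{t,i},\tau'_{t,i}$, match the children optimally according to their labels. Together these matchings pair each $\tau'_{t-1,j}$ with some $\tau_{t-1,\pi(j)}$, where $\pi$ is a permutation. By Lemma A.6,
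$$\sum_i\|\mathbf x_{\tau_{t,i}}-\mathbf x_{\tau'_{t,i}}\|_1+\sum_j\|\phi(\tau_{t-1,\pi(j)})-\phi'(\tau'_{t-1,j})\|_\infty\le\varepsilon_t.\tag{5}$$
Dropping the index $t-1$, the triangle inequality and faithfulness give
$$\begin{aligned}\mathrm{TD}(\tau_{\pi(j)},\tau'_j)&\le\mathrm{TD}(\tau_j,\tau'_j)+\kappa\|\phi(\tau_{\pi(j)})-\phi(\tau_j)\|_\infty\\&\le\mathrm{TD}(\tau_j,\tau'_j)+\kappa\|\phi(\tau_{\pi(j)})-\phi'(\tau'_j)\|_\infty+\kappa\|\phi'(\tau'_j)-\phi(\tau_j)\|_\infty.\end{aligned}$$
Sum over $j$, add the root feature costs, and use (5). This yields
$$e_t\le e_{t-1}+\kappa\varepsilon_t+\kappa\varepsilon_{t-1}.$$
Hence $\rho(F,F')\le e_T\le2\kappa\sum_t\varepsilon_t$. ∎

### A.5 The Euclidean embedding

Put
$$n=2(2N+1)(T+1)s,\qquad M_0=\big((N+1)^2(2^h+1)\big)^{2(2N+1)(T+1)},\qquad g(A)=\frac{A^2}{2(n+A)}.$$
The function $g$ is increasing and $1$-Lipschitz on $[0,\infty)$.

Fix $b>0$. We define a measure space $Y$. A point $y\in Y$ specifies, for each $0\le t\le T$:

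- nonnegative integers $w_{t,1},\dots,w_{t,N+1}$ with sum $N^{T-t+1}$;
- a vector $y_{t,i}\in\mathbb R^J$ for each $i$ with $w_{t,i}>0$.

We use counting measure on the weights, and $(w_{t,i}/2b)^J$ times Lebesgue measure on each $y_{t,i}$. A point $y$ represents the tuple of multisets that contain $y_{t,i}$ with multiplicity $w_{t,i}$. For a tuple of records $\nu$, define
$$K_\nu(y)=\exp\big(-\delta(\nu,y)/2b\big).$$

**Lemma A.8.** *In $L_2(Y)$, we have $\|K_\nu\|\ge1$ and $\langle K_\nu,K_{\nu'}\rangle\le M_0\exp\big(-g(\delta(\nu,\nu')/2b)\big)$.*

*Proof.* For the first bound, restrict to the weights given by the multiplicities of the distinct elements $z_{t,i}$ of $\nu_t$. There $K_\nu^2\ge\prod_{t,i}\exp(-w_{t,i}\|y_{t,i}-z_{t,i}\|_1/b)$, and this product integrates to $1$.

For the second, an optimal plan from $\nu_t$ to the $t$-th multiset of $y$ can be chosen as a vertex of the transportation polytope. Such a plan is an integer matrix with entries at most $2^h$, of which at most $2N+1$ are nonzero. The plans determine the weights. There are at most $M_0$ ways to choose plans for both $\nu$ and $\nu'$ at all heights. It therefore suffices to fix the plans and bound
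$$I=\int\exp\Big(-\frac{\mathrm{cost}(y)+\mathrm{cost}'(y)}{2b}\Big)\,dy,$$
where $\mathrm{cost}$ and $\mathrm{cost}'$ are the total costs of the fixed plans from $\nu$ and $\nu'$.

This integral factors over the scalar coordinates of the vectors $y_{t,i}$. With $w=w_{t,i}$, one factor is
$$\frac w{2b}\int_{\mathbb R}\exp\Big(-\frac wb\,\mathbb E|u-Z|\Big)du.$$
Here $Z$ is the corresponding coordinate of a record drawn uniformly from the $2w$ records that the two plans send to $y_{t,i}$. Put $a=(w/b)\min_u\mathbb E|u-Z|$. Since also $\mathbb E|u-Z|\ge|u-\mathbb EZ|$, the factor is at most
$$\frac12\int_{\mathbb R} e^{-\max(a,|v|)}dv=(1+a)e^{-a}\le\exp\Big(-\frac{a^2}{2(1+a)}\Big).$$

If $Z$ is identically zero, then $a=0$. The records are $s$-sparse, and the plans have at most $2(2N+1)(T+1)$ nonzero entries in total. So at most $n$ factors have $a>0$. Let $A$ be the sum of all the numbers $a$. By Cauchy-Schwarz, $\sum a^2/(1+a)\ge A^2/(n+A)$, and hence $I\le e^{-g(A)}$. Finally, the triangle inequality gives
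$$2bA=\min_y\big(\mathrm{cost}(y)+\mathrm{cost}'(y)\big)\ge\delta(\nu,\nu').\qquad∎$$

**Proof of Theorem 3.1(a).** For a forest $F$, define
$$f_F=\max_H\ e^{-\Lambda\rho(F,H)/2b}\,K_{\nu(F,\phi^H)},\qquad u_F=\frac{f_F}{\|f_F\|}.$$
The maximum is pointwise on $Y$ and runs over all forests $H$. Taking $H=F$ shows that $\|f_F\|\ge1$.

*Upper Lipschitz bound.* By Lemma A.7(1), the logarithm of each term in the maximum is $(\Lambda/b)$-Lipschitz in $F$. So is $\ln f_F(y)$. Therefore $|f_F-f_{F'}|\le(\Lambda/b)\rho(F,F')(f_F+f_{F'})$ pointwise, and
$$\|u_F-u_{F'}\|\le\frac{2\|f_F-f_{F'}\|}{\max(\|f_F\|,\|f_{F'}\|)}\le\frac{4\Lambda}b\rho(F,F').\tag{6}$$

*Separation.* Among the forests $H$ that give the same tuple $\nu(F,\phi^H)$, keep only one that is closest to $F$. This leaves $f_F$ unchanged, and by Lemma A.7(3) at most $M_1$ terms remain. Do the same for $F'$.

Consider one term from each maximum, with tuples $\nu=\nu(F,\phi^H)$ and $\nu'=\nu(F',\phi^{H'})$. By Lemma A.7(2) and then A.7(1),
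$$\rho(F,F')\le\rho(F,H)+2\kappa\,\delta\big(\nu(H,\phi^H),\nu'\big)\le3\kappa\big(\Lambda\rho(F,H)+\delta(\nu,\nu')\big).$$
Since $g$ is increasing and $1$-Lipschitz,
$$\frac{\Lambda\rho(F,H)}{2b}+g\Big(\frac{\delta(\nu,\nu')}{2b}\Big)\ge g\Big(\frac{\rho(F,F')}{6\kappa b}\Big).$$
Bounding each maximum by a sum and applying Lemma A.8, we obtain
$$\langle u_F,u_{F'}\rangle\le M_0M_1^2\exp\Big(-g\Big(\frac{\rho(F,F')}{6\kappa b}\Big)\Big).\tag{7}$$

*Combining the scales.* Let $E=\ln(2M_0M_1^2)$ and $A_0=2\sqrt{nE}+4E$. Since $g(A)\ge\min(A^2/4n,A/4)$, we have $g(A_0)\ge E$.

For $R>0$, let $u_F^R$ be the unit vector obtained with $b=R/(6\kappa A_0)$. By (6), the map $F\mapsto Ru_F^R$ is $24\kappa\Lambda A_0$-Lipschitz. If $\rho(F,F')\ge R$, then (7) gives $\langle u_F^R,u_{F'}^R\rangle\le1/2$, so $\|Ru_F^R-Ru_{F'}^R\|\ge R$.

Let $\Phi(F)$ be the direct sum of the vectors $Ru^R_F$ over $R=1,2,4,\dots,2^h$. Every nonzero distance lies in $[1,2^h]$, so
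$$\tfrac12\rho(F,F')\le\|\Phi(F)-\Phi(F')\|\le24\kappa\Lambda A_0\sqrt{h+1}\,\rho(F,F').$$
The image of $\Phi$ is finite, so it lies in a finite-dimensional Euclidean space.

Finally, $E=O(N(T+1)kh)$ and $n=O(N(T+1)kh(\Delta+d))$. Hence $A_0=O(N(T+1)kh\sqrt{\Delta+d})$, and the distortion is
$$O\big(N\sqrt{\Delta+d}\,(T+1)^2h^{5/2}\log^5N\big).$$
Since $(T+1)\log N\le h$, this is $O(N\sqrt{\Delta+d}\,h^8)$. ∎
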